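# Over a Fixed Set of Variables, Structured Reactive Programs Can Require Length Triply Exponential in the Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Madhusudan and Brütsch synthesize structured reactive programs over a prescribed set of Boolean variables by testing a tree automaton for emptiness. For programs with delay at most $k$, Brütsch's automaton is doubly exponential in $k$, which gives a triply exponential bound on the length of the extracted program.

We show that both bounds are unavoidable for every fixed number $n\ge1$ of variables. There are specifications, given by Büchi automata with $O(k)$ states for their complements, that are realizable with $n$ variables and delay $k$, but only by programs with $2^{2^{2^{k-O(1)}}}$ loops. With $k+O(1)$ variables, length $O(k)$ suffices for the same specifications. For fixed $n$ and unary $k$, deciding whether a correct program exists is 2EXPTIME-complete. We also give a nondeterministic tree automaton showing that the term $2^{k-O(1)}$ is optimal up to a factor $O(k^2)$.

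## 1 Introduction

A reactive system can often be described far more briefly by a program than by a transition system. For this reason, Madhusudan [12] proposed to synthesize structured programs over a given set of Boolean variables directly from an $\omega$-regular specification. Brütsch [1, 2] simplified the method and extended it to programs whose input and output may drift up to $k$ symbols apart. Suppose that there are $n$ variables and that the complement of the specification is given by a Büchi automaton with $m$ states. Then his tree automaton has $2^{O(K^2)}$ states, where $K=m2^{n+k}$.

It is also shown in [1] that a tree automaton accepting exactly the correct programs needs $2^{2^{n-1}}$ states, provided that one such program exists. This bound does not involve the delay. Moreover, its proof inserts code that a synthesizer has no reason to produce. It thus leaves room for a small automaton that accepts only some of the correct programs, and it says nothing about the shortest one.

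Other lower bounds concern different questions. The journal version [2], which we cite from memory, bounds the number of variables needed for LTL specifications by a tree-width argument. Krogmeier et al. [10] prove that synthesizing Boolean programs is 2EXPTIME-complete when the variables and a grammar of admissible programs are part of the input. Delay without any restriction on the implementation has been studied by Holtmann, Kaiser and Thomas [6] and by Klein and Zimmermann [7]. Without such a restriction, our problem for unary $k$ is in EXPTIME: one determinizes the automaton and stores the pending symbols in a game arena.

In this paper, we determine the cost of delay when the number $n\ge1$ of variables is fixed and no grammar is imposed. For $m=O(k)$, the worst-case length of a shortest correct program lies between
$$2^{2^{\Omega(2^k)}}\qquad\text{and}\qquad 2^{2^{O(k^22^k)}}.$$
For the specifications witnessing the lower bound, a tree automaton that accepts *any* nonempty set of correct programs needs $2^{\Omega(2^k)}$ states. On the other hand, a nondeterministic tree automaton with $2^{O(k^22^k)}$ states can always accept all of them. So the factor $4^k$ in the exponent of Brütsch's bound can be lowered to $2^k$ by using nondeterminism, and no further. For unary $k$, the decision problem is 2EXPTIME-complete even with a single variable.

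The idea is that a configuration of a program does not know which input led to it, while a specification with delay can still hold it responsible for that input. In this way one configuration can be forced to represent a table with $2^{k-O(1)}$ entries. An inner loop will have room for only two tables, one for repeating the loop and one for leaving it. Nested loops must therefore spell out a computation on such tables.

Arguments about the few exits of a loop are classical; see Kosaraju [8] and Kozen and Tseng [9]. Our encoding of alternation by tilings is standard [3, 4]. The upper bound uses rankings in the manner of Kupferman and Vardi [11], which Gerstacker, Klein and Finkbeiner [5] have applied to programs of bounded size.

## 2 Structured Programs and Their Configurations

We use the language of [1]. Programs over a set $B$ of $n\ge 1$ Boolean variables are built from `b := e`, `input b` and `output b` by sequencing, `if`–`then`–`else` and `while`. Here $b\in B$, and $e$ is a Boolean expression. All variables are initially $0$. The *length* of a program is the number of nodes of its syntax tree. We put $N=2^n$ and identify valuations with the numbers $0,\dots,N-1$.

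Every occurrence of a subprogram has an entry point and an exit point. A *configuration* consists of such a point and a valuation. The computation from a configuration is determined by the remaining input.

The entry point of a loop, where its condition is tested before each iteration, is its *head*. A loop thus has $N$ head configurations. We call such a configuration *entering* if the condition holds and *leaving* otherwise. Control can enter the body only through an entering head configuration. It can leave the body only through the head, and it can leave the loop only through a leaving head configuration.

Let $R\subseteq(\mathbb B\times\mathbb B)^\omega$. A program is *correct for $(R,k)$* if it is reactive, has delay at most $k$ and satisfies $R$. Explicitly, on every infinite input:

- it reads the whole input and writes an infinite output;
- the numbers of symbols read and written never differ by more than $k$;
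- the resulting pair of sequences lies in $R$.

We measure delay along computations from the initial configuration. The programs constructed in Sections 3 and 5 are $k$-bounded from every configuration, so the lower bounds also hold if this is required. Specifications are given by nondeterministic Büchi automata (NBAs) for their complements.

## 3 Encoding Tiling Problems Using Bounded Delay

A *tile system* $T$ consists of a finite set $\Gamma$ of at least two tiles, relations $H,V_0,V_1\subseteq\Gamma^2$, and subsets $\Gamma_{\rm first},\Gamma_{\rm last},\Gamma_{\rm init},\Gamma_{\rm fin}$ of $\Gamma$. A *row* of width $2^\ell$ is a map $g\colon\{0,\dots,2^\ell-1\}\to\Gamma$ such that $g(0)\in\Gamma_{\rm first}$, $g(2^\ell-1)\in\Gamma_{\rm last}$, and $(g(i),g(i+1))\in H$ for all $i<2^\ell-1$. It is *initial* if all its tiles lie in $\Gamma_{\rm init}$, and *final* if they all lie in $\Gamma_{\rm fin}$.

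A *tiling tree* is a finite tree labelled with rows in which every inner node has a $0$-child and a $1$-child. The top row must be initial and the leaves must be final. If a node carries $g$ and its $d$-child carries $g'$, then $(g(i),g'(i))\in V_d$ must hold for all $i$. The *height* of a tree is the largest number of nodes on a branch.

**Theorem 1.** *Fix $n\ge1$. For every tile system $T$ there is a number $r=O(\log|\Gamma|)$ with the following property. Given $\ell>r$, put $k=\ell+N+r+5$. In time polynomial in $|\Gamma|$ and $\ell$, one can construct an NBA with $\ell\cdot|\Gamma|^{O(1)}$ states for the complement of a specification $R$ such that:*

*(a) If $T$ has a tiling tree of width $2^\ell$, then some program with $n$ variables is correct for $(R,k)$.*

*(b) If a program with $n$ variables, $\mu$ loops and loop nesting depth $\nu$ is correct for $(R,k)$, then $T$ has a tiling tree of width $2^\ell$ with at most $\mu$ nodes and height at most $\nu$.*

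We construct $R$ and prove (a) in this section. Part (b) is proved in Section 4.

In $R$, the environment walks through an alleged tiling tree and asks for one tile in each round. Above the top of the tree there are $N$ further vertices, called *hubs*, whose purpose is to use up valuations.

An *answer* is either a hub $\rho_0,\dots,\rho_{N-1}$ or a *node answer* $(\lambda,d',d,\kappa,\gamma)$. The latter consists of:

- a *level* $\lambda\in\mathbb Z_3$;
- a *parent direction* $d'$ and a *direction* $d$, both in $\{*,0,1\}$;
- a *kind* $\kappa\in\{\text{inner},\text{leaf}\}$;
- a tile $\gamma$, which must lie in $\Gamma_{\rm init}$ if $d=*$ and in $\Gamma_{\rm fin}$ if $\kappa=\text{leaf}$.

The *type* of a node answer is $(\lambda,d',d,\kappa)$, and the type of a hub is the hub itself. We encode answers by $r$ bits.

Put $w=\ell+N+r+4$, so that $k=w+1$. Split the input into blocks $x_0x_1x_2\cdots$ and the output into blocks $y_1y_2\cdots$, all of length $w$. Note that $y_t$ occupies the same positions as $x_{t-1}$.

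The block $x_t$ consists of an $\ell$-bit *address* $i_t$, least significant bit first, followed by $N+3$ flags and $r+1$ unused bits. The flags stand for the *moves*
$$\mathsf{up},\ \mathsf{down}_0,\ \mathsf{down}_1,\ \mathsf{jump}_0,\dots,\mathsf{jump}_{N-1}.$$
The move of round $t\ge1$ is given by the first flag that is set in $x_t$. It is $\mathsf{stay}$ if no flag is set. The specification requires
$$y_t=i_t\;0^{N+3}\;\mathrm{code}(a_t)\;0$$
for some answer $a_t$. We put $a_0=\rho_0$.

The following moves are *void* and count as $\mathsf{stay}$: $\mathsf{up}$ if $a_{t-1}$ is a hub, $\mathsf{down}_d$ if $a_{t-1}$ is a leaf, and $\mathsf{jump}_0$ and $\mathsf{jump}_1$ if $a_{t-1}$ is a node answer.

In round $t$, we say that $(\lambda,\cdot,d',\text{inner},\gamma)$ is a *$d$-parent* of $(\lambda+1,d',d,\cdot,\gamma')$ if $i_{t-1}\ne i_t$ or $(\gamma,\gamma')\in V_d$. The specification imposes the following rules in every round $t\ge1$.

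- **(R1)** The tile of $a_t$, if any, lies in $\Gamma_{\rm first}$ when $i_t=0$ and in $\Gamma_{\rm last}$ when $i_t=2^\ell-1$.
- **(R2)** On $\mathsf{stay}$, the answers $a_{t-1}$ and $a_t$ have the same type. Their tiles, if any, are equal when $i_t=i_{t-1}$ and form a pair in $H$ when $i_t=i_{t-1}+1$.
- **(R3)** On $\mathsf{jump}_z$, we have $a_t=\rho_z$.
- **(R4)** On $\mathsf{down}_d$, if $a_{t-1}$ is a hub, then $a_t$ is a node answer with direction $*$. Otherwise $a_{t-1}$ is a $d$-parent of $a_t$.
- **(R5)** On $\mathsf{up}$, if $a_{t-1}$ has direction $*$, then $a_t=\rho_0$. If it has direction $d\in\{0,1\}$, then $a_t$ is a $d$-parent of $a_{t-1}$.

There is also one liveness rule. Let $\delta_t$ be the number of down moves minus the number of up moves in rounds $1,\dots,t$.

- **(R6)** If $(\delta_t)$ is unbounded below, then there is no $t_0$ such that, for all $t\ge t_0$, the answer $a_t$ is a node answer and $\delta_t\le 2+\min_{t_0\le s\le t}\delta_s$.

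This completes the definition of $R$.

The NBA counts positions modulo $w$ and guesses a violation. To detect a wrong copy of an address, it stores one output bit and compares it with the input $w$ steps later. A wrong code or a missing zero is detected directly.

For the other violations, the NBA may assume that the copies are correct. It then sees $i_{t-1}$ and $i_t$ side by side and compares them with constant memory. Storing the outcome and two answers until the move is known suffices for (R1)–(R5). For (R6), it guesses $t_0$, tracks the distance of $\delta_t$ from the running minimum within $\{0,1,2\}$, and visits a final state whenever the minimum drops. This takes $\ell\cdot|\Gamma|^{O(1)}$ states.

*Proof of Theorem 1(a).* Take a tiling tree. Give each node the type that records its depth modulo $3$, its parent's direction, its own direction and its kind. Both directions are $*$ at the top. Moves act on the nodes and hubs in the evident way. In particular, a down move from a hub leads to the top node, and an up move from the top node leads to $\rho_0$.

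For each node or hub $v$, let $Q_v$ be a decision tree of depth $w$ that alternately reads and writes one bit. It uses a single variable and remembers the bits read by branching. If the address is $i$ and the move leads from $v$ to $v'$, it answers with the type of $v'$ and, if $v'$ is a node, the $i$th tile of its row. This is possible because the flags precede the code.

Write `val` for the valuation. For a node $v$, let $P_v$ be the loop `while val = 1 do` $Q_v$. The branches of $Q_v$ end as follows, where $v_d$ is the $d$-child of $v$.

| Move | $v$ is a node | $v=\rho_y$ |
|---|---|---|
| $\mathsf{stay}$ or void | `val := 1` | `val := y` |
| $\mathsf{up}$ | `val := 0` | (void) |
| $\mathsf{jump}_z$ | `val := z` | `val := z` |
| $\mathsf{down}_d$ | `val := 1;` $P_{v_d}$`; if val = 0 then val := 1 else b := b` | `val := 1;` $P_{\rm top}$ |

The main program reads $x_0$ and sets `val := 0`. It then enters a `while true` loop whose body executes $Q_{\rho_z}$ when `val = z`.

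An up move leaves exactly one loop, and a non-void jump from a node leaves all loops except the outermost. Hence the program follows the walk of the environment, and (R1)–(R5) hold. Rule (R6) holds because the tree is finite. After $x_0$, input and output alternate, so the delay is $w+1=k$. ∎

## 4 Extracting a Tiling Tree from a Correct Program

We now prove Theorem 1(b). Fix an arbitrary program with $n$ variables that is correct for $(R,k)$. Because of the delay bound, it finishes $y_t$ before it reads the first bit of $x_{t+1}$. Thus $a_t$ depends only on $x_0,\dots,x_t$.

We first attach a table to every reachable configuration. Let $\langle i\rangle$ be the input block with address $i$ and all other bits $0$.

**Lemma 1.** *Let $c$ be a reachable configuration.*

1. *The number of input bits read before reaching $c$ has a residue $o$ modulo $w$ that depends only on $c$.*
2. *Let $\mathrm{hold}(c,i)$ be $\langle i\rangle^\omega$ without its first $o$ bits. On this remaining input, the answers are eventually equal to an answer $O_c(i)$ that depends only on $c$ and $i$.*
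3. *The type of $O_c(i)$ does not depend on $i$. We call it the type of $c$.*

*Proof.* The function from the remaining input to the remaining output depends only on $c$. Fix a computation reaching $c$ and consider sufficiently late output positions. Those in an address field are projections onto input bits, and the prescribed zeros are constant. Since $r<\ell$, the address fields are exactly the maximal intervals of nonconstant positions that have length $\ell$. The first position of such a field copies the first bit of an input block. So the function determines the late block boundaries of both input and output. This proves 1, and 2 follows by (R2).

For 3, let $x_t$ be the last block of which a flag position has been read on reaching $c$. If there is none, take $t=0$. Then $a_t$ does not depend on $i$, and all later moves are $\mathsf{stay}$. ∎

The computation from $c$ on $\mathrm{hold}(c,i)$ runs into a cycle of configurations. Let $L$ be an outermost loop whose head lies on this cycle. The cycle never leaves $L$, since returning to $L$ would require passing the head of an enclosing loop. In particular, $L$ is unique.

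Let $c'$ be the head configuration of $L$ on the cycle that has the least valuation. It is entering. We call $(c',i)$ the *limit* of $(c,i)$, and we call such limits *positions*. The position $(c',i)$ has *home* $L$, answer $O_{c'}(i)$, and the type of $c'$. Every position is its own limit.

A *step* from a position $u=(c,i)$ feeds the following input to the program.

1. It follows $\mathrm{hold}(c,i)$ until one complete block $\langle i\rangle$ has been read.
2. It feeds one special block. For a stay step, this is $\langle j\rangle$ for some $j\ne i$. For any other non-void move, it is $\langle i\rangle$ with the flag of that move set, and we put $j=i$.
3. It continues with copies of $\langle j\rangle$. If $u'=(c',j)$ is the resulting limit, the step stops at the next visit of $c'$, and we say that it *ends in* $u'$.

The *turn* of a step is the first input bit that differs from $\mathrm{hold}(c,i)$. After the turn, the input fed from any configuration $e$ follows $\mathrm{hold}(e,j)$. This gives three facts that we use throughout.

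- Up to the turn, the step stays in the home of $u$, and its configurations have the type of $u$. The turn is read in the body of that home.
- Every configuration $e$ visited after the turn satisfies $O_e(j)=O_{c'}(j)$, and hence has the type of $u'$. The limit of $(e,j)$ is $u'$.
- The answers of $u$ and $u'$ are given in consecutive rounds with addresses $i$ and $j$, so they obey (R1)–(R5).

A *walk* is a sequence of consecutive steps. Every finite or infinite walk is part of a computation from the initial configuration. The *depth* along a walk is the number of down steps minus the number of up steps taken so far. Rule (R6) has the following consequence.

> **(W)** Suppose that a closed walk avoids hubs and consists of a part whose depth stays in $\{0,1,2\}$, followed by a part without down steps. Then its final depth is not negative.

Indeed, otherwise we could repeat the walk forever. Each repetition would start at the running minimum, the depth would never exceed the running minimum by more than $2$, and it would be unbounded below.

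Next we locate the hubs in the program. On the input $\langle0\rangle^\omega$, the initial configuration has a limit of type $\rho_0$. Among the homes of hub positions, choose an innermost one, $L_0$, and let $u_0$ be a hub position with this home. Every position whose home is strictly inside $L_0$ then has a node type.

The $\mathsf{jump}_z$ step from $u_0$ ends in a hub position, so it must visit the head of $L_0$ after its turn. This holds for every $z$. Hence the $N$ head configurations of $L_0$ have the $N$ distinct types $\rho_0,\dots,\rho_{N-1}$.

Call a loop $M$ strictly inside $L_0$ *clean* if it has the following properties.

1. Its head configurations are reachable and have distinct types. They are an entering configuration $c_M$ of node type, a leaving configuration $e_M$, and $N-2$ leaving configurations of types $\rho_2,\dots,\rho_{N-1}$.
2. Every $(c_M,i)$ is a position, and its stay step to address $j$ ends in $(c_M,j)$.
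3. The up step from every $(c_M,i)$ visits $e_M$ after its turn.

The level, direction and kind of a clean loop $M$ are those of $c_M$. Let $g_M(i)$ be the tile of $O_{c_M}(i)$. By (R1) and (R2), $g_M$ is a row. It is final if $M$ has kind leaf.

If $M$ has direction $*$, then $g_M$ is initial and $e_M$ has type $\rho_0$. If $M$ has direction $d\in\{0,1\}$ and level $\lambda$, then $e_M$ has a node type of level $\lambda-1$. In this case let $f_M(i)$ be the tile of $O_{e_M}(i)$. By (R5),
$$(f_M(i),g_M(i))\in V_d\quad\text{for all } i.\tag{1}$$

A program need not consist of clean loops. However, the environment can always find one by walking upwards for as long as possible.

**Lemma 2.** *Let $L$ be $L_0$ or a clean loop, and let $u$ be a position whose home is strictly inside $L$. Then some walk of stay and up steps leads from $u$ to $(c_M,0)$ for a clean loop $M$ strictly inside $L$. Moreover, there is a head configuration $e$ of $L$ such that $O_e=O_{e_M}$ and the up step from $(c_M,0)$ visits $e$ after its turn.*

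*Proof.* Call a step *internal* if it stays in the body of $L$. Internal steps end in positions of node type.

Consider the walks from $u$ that consist of internal stay and up steps. If each of them could be extended to such a walk with more up steps, we would obtain an infinite walk violating (R6). So one of them ends in a position $u_1$ from which no such extension exists. Let $U$ be the set of positions reachable from $u_1$ by zero or more internal stay steps. No up step from $U$ is internal.

Choose $v\in U$ whose home $M$ is innermost among the homes of positions in $U$. The up step from $v$ is not internal. Neither are the steps $\mathsf{jump}_2,\dots,\mathsf{jump}_{N-1}$, since they end in hub positions. Each of these $N-1$ steps therefore leaves $M$ after its turn, through a leaving head configuration.

For the jumps, these configurations have types $\rho_2,\dots,\rho_{N-1}$. For the up step, we obtain a configuration $e_M$ whose type is either $\rho_0$ or a node type with a level different from that of $v$. Together with the entering configuration $c_M$ of $v$, we have found $N$ head configurations of distinct types. There are no others, so property 1 holds.

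A stay step from a position in $U$ with home $M$ visits only configurations of the type of $v$. It therefore cannot leave $M$. So it is internal and ends in $U$, in a position whose home is contained in $M$. By the choice of $M$, that home is $M$ itself, whose only entering configuration is $c_M$. Thus all pairs $(c_M,i)$ belong to $U$, and property 2 holds.

The up step from $(c_M,i)$ is consequently not internal. It leaves $M$, and by (R5) it can only do so through $e_M$. This is property 3.

The same step also visits a head configuration of $L$ after its turn, and this configuration has the type of $e_M$. The head configurations of $L$ have distinct types, so it is the same configuration $e$ for every $i$. Hence $O_e(i)=O_{e_M}(i)$ for all $i$. ∎

It remains to prevent the program from answering a down move by skipping to a distant part of the tree. This is the purpose of (R6).

For a clean loop $M$, let $\mathrm{up}(M)$ be the end of the up step from $(c_M,0)$. Equivalently, it is the limit of $(e_M,0)$. An *anchor* of $M$ is a walk from $\mathrm{up}(M)$ to $(c_M,0)$ that avoids hubs and whose depth stays in $\{0,1,2\}$ and ends at $1$. A clean loop is *anchored* if it has direction $*$ or has an anchor.

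**Lemma 3.** *Let $M$ be an anchored loop of kind inner, and let $d\in\{0,1\}$. Then there is an anchored loop $M'$ strictly inside $M$ for which one of the following holds.*

*(A) $M'$ has direction $d$ and $f_{M'}=g_M$. Moreover, $(c_{M'},0)$ is reached from $(c_M,0)$ by a $\mathsf{down}_d$ step followed by stay steps.*

*(B) $M'$ has the same direction as $M$, and $O_{e_{M'}}=O_{e_M}$.*

*Proof.* Let $\lambda$ be the level of $M$. The $\mathsf{down}_d$ step from $(c_M,0)$ ends in a position $u$ of level $\lambda+1$. No head configuration of $M$ has that level, so the home of $u$ is strictly inside $M$.

Apply Lemma 2 to $M$ and $u$. It yields a clean loop $M'$, a walk $\pi$ from $u$ to $(c_{M'},0)$, and a head configuration $e$ of $M$ with $O_e=O_{e_{M'}}$. Let $j$ be the number of up steps in $\pi$. The walk $\pi$ avoids hubs, because stay and up steps cannot lead from a hub to a node. The type of $e_{M'}$ is none of $\rho_2,\dots,\rho_{N-1}$, so $e$ is $c_M$ or $e_M$.

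*Case 1: $e=c_M$.* Then $\mathrm{up}(M')=(c_M,0)$. The down step, the walk $\pi$ and one more up step form a closed walk of final depth $-j$. By (W), we have $j=0$. So (A) holds, and the down step followed by $\pi$ is an anchor of $M'$.

*Case 2: $e=e_M$, and $M$ has direction $*$.* Then $e_{M'}$ has type $\rho_0$, so $M'$ also has direction $*$. It is therefore anchored, and (B) holds.

*Case 3: $e=e_M$, and $M$ has direction $0$ or $1$.* Then $\mathrm{up}(M')=\mathrm{up}(M)$. Since $e_{M'}$ has level $\lambda-1$, the loop $M'$ has level $\lambda$, which forces $j\ge1$. The anchor of $M$, the down step, the walk $\pi$ and one more up step form a closed walk of final depth $1-j$. By (W), we have $j=1$.

The down step records the direction of $M$ as the parent direction, and the single up step of $\pi$ restores it. So (B) holds. The anchor of $M$, followed by the down step and $\pi$, is an anchor of $M'$. ∎

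*Proof of Theorem 1(b).* A *partial tree* is defined like a tiling tree, except that its top row need not be initial. Say that a row $g$ *fits* an anchored loop $M$ in either of two cases:

- $M$ has direction $*$, and $g$ is initial;
- $M$ has direction $d\in\{0,1\}$, and $(f_M(i),g(i))\in V_d$ for all $i$.

The row $g_M$ always fits $M$, by (1) and the remarks preceding it.

Let $\mu(M)$ and $\nu(M)$ be the number of loops and the nesting depth of $M$, both counting $M$ itself. We claim that every anchored $M$ has a partial tree with at most $\mu(M)$ nodes and height at most $\nu(M)$ whose top row fits $M$. We use induction on $\mu(M)$.

If $M$ has kind leaf, take the single row $g_M$. Otherwise apply Lemma 3 for $d=0$ and $d=1$, obtaining loops $M_0$ and $M_1$. If one of them satisfies (B), then its partial tree also serves for $M$.

Suppose that both satisfy (A). We show that they are disjoint. If $M_1$ were contained in $M_0$, the walk in (A) from $(c_M,0)$ to $(c_{M_1},0)$ would have to visit $c_{M_0}$, the only entering configuration of $M_0$. Every configuration on this walk has the type of $c_M$ or of $c_{M_1}$. But $c_{M_0}$ differs from the former in its level and from the latter in its direction. The other inclusion is excluded in the same way.

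Thus $\mu(M)\ge1+\mu(M_0)+\mu(M_1)$. Since $f_{M_0}=f_{M_1}=g_M$, we can attach the partial trees of $M_0$ and $M_1$ below $g_M$. This proves the claim.

Finally, a down step from $u_0$ ends in a position of node type. It cannot visit the head of $L_0$ after its turn, so the home of this position is strictly inside $L_0$. Lemma 2 yields a clean loop $M$ for which $e_M$ has a hub type. This loop has direction $*$. It is therefore anchored, and its partial tree is a tiling tree. ∎

## 5 Lower Bounds for Programs, Tree Automata and Synthesis

Our first application of Theorem 1 concerns the length of programs and the size of nondeterministic tree automata (NTAs).

**Theorem 2.** *For every $n\ge1$ there is a constant $C$ such that, for all sufficiently large $k$, there is a specification $R_k$ whose complement is recognized by an NBA with $O(k)$ states and which has the following properties.*

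*(a) Some program with $n$ variables is correct for $(R_k,k)$. Every such program has at least $2^{2^{2^{k-C}}}-1$ loops and nesting depth at least $2^{2^{k-C}}$.*

*(b) Every NTA whose language is a nonempty set of such programs has at least $2^{2^{k-C}}$ states.*

*(c) Some program with $k+O(1)$ variables and length $O(k)$ is correct for $(R_k,k)$.*

*Proof.* We use a binary counter. A tile is a pair $xy$ of a digit $x$ and an incoming carry $y$. Put
$$(xy,x'y')\in H\iff y'=x\wedge y,\qquad (xy,x'y')\in V_0=V_1\iff x'=x\oplus y.$$
Let $\Gamma_{\rm first}$, $\Gamma_{\rm init}$ and $\Gamma_{\rm fin}$ be given by $y=1$, $x=0$ and $x=1$, respectively, and let $\Gamma_{\rm last}=\Gamma$. Set $C=N+r+5$ and $\ell=k-C$, and let $R_k$ be the specification from Theorem 1.

Rows correspond to numbers with $2^\ell$ binary digits. Each child carries the successor of its parent's number, modulo $2^{2^\ell}$. The top row is zero, and the leaves carry $2^{2^\ell}-1$. So a tiling tree exists, and every tiling tree contains the complete binary tree of height $2^{2^\ell}$. This proves (a).

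An NTA with $s$ states and a nonempty language accepts a tree of height at most $s$. Nested loops lie on one branch of the syntax tree, so (b) follows.

For (c), the program stores the previous address in $\ell$ variables. While reading a new address, it copies each bit to the output, compares it with the stored bit and overwrites that bit. This takes $O(\ell)$ code. It tells the program whether the new address is zero, equal to the old one, or its successor. As before, input and output alternate after $x_0$.

With constantly many further variables, the program remembers its last answer and follows the moves through the hubs and a complete binary tree of height $4$. At depth $h\in\{0,1,2,3\}$, it uses tiles from the set $T_h$, where
$$T_0=\{00,01\},\qquad T_1=\Gamma,\qquad T_2=\{01,10\},\qquad T_3=\{10,11\}.$$
We have $T_0=\Gamma_{\rm init}$ and $T_3=\Gamma_{\rm fin}$. Every tile in $T_h$ has an $H$-successor in $T_h$, a vertical successor in $T_{h+1}$ if $h<3$, and a vertical predecessor in $T_{h-1}$ if $h>0$.

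At a nonzero address, the rules impose at most one relation to the previous tile, and this relation can therefore be met. At address $0$, the program answers with the tile $(h\bmod 2,\,1)\in T_h$. These four tiles lie in $\Gamma_{\rm first}$ and are vertically consistent. Rule (R6) holds because the tree is finite. ∎

The second application shows that the doubly exponential running time is inherent in the problem.

**Theorem 3.** *Fix $n\ge1$. Given an NBA for the complement of $R$ and a number $k$ in unary, it is 2EXPTIME-complete to decide whether some program with $n$ variables is correct for $(R,k)$.*

*Proof.* Membership follows from [1], or from Theorem 4 below. For hardness, we use the fact that alternating Turing machines with space $2^{\mathrm{poly}}$ accept exactly the languages in 2EXPTIME [3].

Given such a machine and an input word, build the word into the finite control. We obtain a machine that starts on a blank tape and stays within $2^\ell$ cells, where $\ell$ is polynomial in the length of the word. We may assume that universal configurations have exactly two transitions.

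A row describes a machine configuration $D$ and two successors $D_0,D_1$ on three tracks. Its tiles also carry a mark identifying cell $0$, and a tag that $H$ keeps constant along the row. The tag either declares $D$ accepting or names the transitions leading to $D_0$ and $D_1$. These must be the two available transitions if $D$ is universal, and one available transition taken twice if $D$ is existential.

The tag is checked in the tile under the head. Given the tag, the correctness of $D_0$ and $D_1$ is a condition on adjacent tiles and on the two boundary tiles. The relation $V_d$ says that the parent's tag names transitions and that the child's first track equals the parent's track $D_d$. The sets $\Gamma_{\rm init}$ and $\Gamma_{\rm fin}$ describe the starting configuration and the accepting tag.

This tile system has polynomial size. It has a tiling tree of width $2^\ell$ if and only if the machine accepts. After enlarging $\ell$ beyond $r$ if necessary, Theorem 1 gives a polynomial-time reduction. ∎

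## 6 Upper Bound for the Size of the Tree Automata

The signatures of [1] record a binary relation on $O(K)$ objects. A nondeterministic automaton only needs to guess two orderings of them.

**Theorem 4.** *Let the complement of $R$ be recognized by an NBA with $m$ states, let $n\ge1$, and put $K=m2^{n+k}$. In time $2^{O(K\log K)}$, one can construct an NTA with $2^{O(K\log K)}$ states that accepts exactly the programs over $n$ given variables that are correct for $(R,k)$. If such a program exists, there is one of length $2^{2^{O(K\log K)}}$.*

*Proof.* Make the NBA complete. As in [1], a *co-configuration* consists of a valuation, an NBA state and an overhanging input or output suffix of length at most $k$. There are $O(K)$ of them.

For a program $p$, form the graph whose vertices are pairs of a program point and a co-configuration. Its edges are the transitions of $p$, with the NBA moving whenever an input/output pair becomes complete. An edge is *accepting* if the NBA moves into a final state, and *silent* if nothing is read or written. A vertex *overflows* if its next transition would exceed the delay $k$. A cycle is *bad* if it contains an accepting edge or is entirely silent. Then $p$ is correct if and only if the initial vertex reaches no exit vertex of $p$, no overflowing vertex and no bad cycle.

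A *certificate* on a set of vertices marks some of them and gives two total preorders on the marked ones. It is *valid* for a given set of edges if no marked vertex overflows and each of these edges that starts at a marked vertex:

- ends at a marked vertex;
- descends weakly in the first preorder, and strictly if the edge is accepting;
- descends strictly in the second preorder if the edge is silent.

The state of the NTA at an expression is its truth table. The state at a statement is a certificate on the vertices at its entry and exit points. There are $2^{O(K\log K)}$ states.

The *local vertices* of a statement are those at its own entry and exit points and at those of its immediate substatements. Its *local edges* are the edges contributed by its outermost construct. They are determined by the label of the node and the truth table of its expression, if it has one.

The NTA has a transition whenever some certificate on the local vertices is valid for the local edges and restricts to the given states of the statement and its immediate substatements. It accepts if the state at the root marks the initial vertex and no exit vertex. All transitions can be enumerated in time $2^{O(K\log K)}$.

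Suppose that $p$ is correct, and mark the reachable vertices. Obtain the first preorder by sorting their strongly connected components topologically. Obtain the second by sorting the acyclic graph of silent edges. The restrictions of this certificate form an accepting run.

Conversely, consider an accepting run. Its marked vertices are closed under edges, so they include all reachable vertices. None of them overflows or lies at the exit of $p$. We prove two claims by induction on subprograms.

1. A nonempty path within the subprogram between marked entry or exit vertices obeys the same inequalities as an edge. Here a path is accepting if some edge is, and silent if all edges are.
2. The subprogram contains no bad cycle of marked vertices.

A path between local vertices splits into local edges and paths through immediate substatements. All these pieces obey the preorders of the local certificate, which gives claim 1. It also excludes bad cycles through a marked local vertex. Every other cycle lies inside one substatement, which gives claim 2. So $p$ is correct.

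The length bound follows because syntax trees have bounded degree, and a nonempty NTA accepts a tree whose height is at most its number of states. ∎

For fixed $n$ and $m=O(k)$, we have $K\log K=O(k^22^k)$. Hence the term $2^{k-C}$ in Theorem 2(a) and (b) is optimal up to a factor $O(k^2)$.

## 7 Conclusion

For every fixed nonempty set of variables, the delay alone can force correct programs to have triply exponential length. It also forces doubly exponential size on any tree automaton that accepts a nonempty set of them, and it makes synthesis 2EXPTIME-complete when the bound is unary. The specifications behind the size bounds have programs of linear length once about $k$ variables are allowed. Choosing a small sufficient set of variables can therefore be very expensive.

Three questions remain open here. We have not shown that the liveness rule (R6) is necessary, so the worst case for safety specifications may be smaller. Our bounds do not settle the complexity when $k$ is given in binary. Finally, they do not determine the joint dependence on $n$ and $k$ when both grow.
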